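\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage[letterpaper,textheight=8.7in,textwidth=6.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ws}{\mathbb{W}^{\star}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vV}{\hat{\mathbf{V}}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Ball}{\mathbb{B}^d}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Analysis of Approachability in\\ Multi-Objective Competitive RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yu} state that, in an unknown vector-valued Markov game, optimistic planning brings the average return within $\delta+\cO(\sqrt{\min\{d,S\}dH^4SAB\iota/K})$ of any $\delta$-approachable convex set. We give a short, self-contained analysis of this rate. One deterministic inequality and one telescoping sum replace their induction on the distance, and cover both of their dual updates and every $\delta$. Their argument also omits an estimation error, which we bound. When $S\le d\iota$, we prove the stated rate for their algorithm. For all parameter values we prove the same rate, with no burn-in term and no extra logarithm, provided that the empirical model is refreshed in blocks. Whether the original model update attains the rate when $S>d\iota$ is left open.
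\end{abstract}

\section{Introduction}

How much work does it take to carry Blackwell's theorem from repeated games to games whose dynamics must be learned? In a repeated game with vector payoffs, a player who can reach every half-space containing a convex target can steer the average payoff to the target itself, and the proof takes a few lines \citep{blackwell}. \citet{yu} proposed a counterpart for Markov games with $S$ states, $A$ and $B$ actions, horizon $H$ and $d$ objectives. Their main result (Theorems 1--3 there) says that, with probability $1-p$, the average return $\vW^K$ over $K$ episodes and a $\delta$-approachable target $\Ws$ satisfy
\begin{equation}\label{eq:rate}
\dist(\vW^K,\Ws)\le\delta+\cO\Bigl(\sqrt{\min\{d,S\}\,dH^4SAB\iota/K}\Bigr),\qquad \iota=\log(SABKH/p).
\end{equation}

For the projection-based algorithm, their proof is an induction on $K$ in which three martingales are weighted by the very distances being bounded. The induction is run once for $\delta=0$ and again for $\delta>0$, and the projection-free algorithm gets a third proof. All three proofs rest on a regret decomposition from which a term is missing, namely the error of the empirical model on the planner's own value function (see Section~\ref{sec:episode}).

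This leads to our question: \emph{Can the geometry be separated from the learning, so that \eqref{eq:rate} has a proof that is both short and complete?} We show that the geometry needs no probability at all. What remains is a single scalar quantity, the total Bellman error of the planner. Table~\ref{tab:results} shows what follows from bounding it.

\begin{table}[h]
\centering
\caption{What is proved here. The planner and the dual updates are those of \citet{yu}.}\label{tab:results}
\begin{tabular}{lll}
\toprule
model update & $S\le d\iota$ & $S>d\iota$\\
\midrule
after every episode (the original) & \eqref{eq:rate} & \eqref{eq:rate} with $S$ in place of $\min\{d,S\}\iota$\\
in blocks & \eqref{eq:rate} & \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Summary of our contributions.}
\begin{itemize}
\item We analyze both dual updates, for every $\delta\ge0$, with one martingale and no induction on the distance (Theorem~\ref{thm:episode}). The value functions of the policies actually played never appear. This argument, in Appendix~\ref{app:episode}, takes the place of all three original proofs.
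\item We obtain \eqref{eq:rate} for all $S,A,B,H,d,K$ by changing only how the empirical model is refreshed (Theorem~\ref{thm:block}). The additional argument, in Appendix~\ref{app:block}, serves only to bound the missing term.
\end{itemize}
In one respect this falls short of the original statement: for $S>d\iota$ we prove \eqref{eq:rate} for the block update and not for the per-episode update. We know of no complete proof in that case. The results of \citet{yu} on constrained MDPs are not considered here.

\subsection{Related Work}

\textbf{Blackwell's approachability.}
Our geometric step starts from the recursion for the squared distance in \citet{blackwell}, to which we apply a standard last-exit-time argument. The projection-free update and its analysis come from \citet{abernethy} and \citet{shimkin}, through the regret bound of \citet{zinkevich}. Shimkin also views Blackwell's own strategy as an online convex optimization algorithm.

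\textbf{Learning in Markov games.}
The closest work is \citet{yu}, from which we take the model, the algorithm and the covering argument for optimism. Telescoping optimistic values against an arbitrary opponent is standard \citep{xie}. Treating a transition as unknown until it has been sampled often enough goes back to R-max \citep{rmax}. \citet{miryoosefi} give a simple reduction from approachability to reward-free RL. It needs a separate exploration phase and leaves a bias, so it does not yield \eqref{eq:rate}. \citet{liu} obtain $\sqrt K$ regret in scalar games without observing the opponent's actions, with a bound linear in the number of states.

\textbf{Model error without burn-in.}
Analyses of optimistic planning in MDPs usually pay for the missing term with an additive regret term quadratic in $S$ \citep{azar,zamir}. \citet{settling} avoid this by using disjoint doubling batches and a union bound over the possible update orders, which they call profiles. Their bound has a fifth power of the logarithm under the square root. Lemma~\ref{lem:decouple} is a version of their idea. We combine it with a reference value function \citep{reference} and a total variance bound \citep{azar,mvp}. The choice of reference in Lemma~\ref{lem:reference}, which removes the logarithmic cost of counting profiles, is new as far as we know.

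\section{Background and Problem Setup}

\subsection{Vector-valued Markov Games}

\textbf{Model.}
A \emph{tuple} $x=(h,s,a,b)$ consists of a step $h\in[H]$, a state, an action of the agent and an action of the opponent. There are $M:=HSAB$ tuples. Each has a known return $\vr_x\in[0,1]^d$ and an unknown law $P_x$ for the next state. For a family $V=(V_h)$ of functions on states, $P_xV$ and $\Var_xV$ denote the mean and the variance of $V_{h+1}$ under $P_x$.

\textbf{Interaction protocol.}
Every episode begins at the same state $s_1$. At each step the players act simultaneously, that is, independently given the past. The agent then sees the opponent's action and the next state. The opponent may know the game and adapt to the whole past. We write $x_h^k=(h,s_h^k,a_h^k,b_h^k)$ for the tuple visited at step $h$ of episode $k$, and put $\vV^k:=\sum_h\vr_{x_h^k}$ and $\vW^k:=\frac1k\sum_{j\le k}\vV^j$. Throughout, $\iota\ge1$.

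\subsection{Scalar Reduction and Approachability}

For a matrix $Z$ let $\val Z:=\min_{\mu}\max_b\sum_a\mu(a)Z(a,b)$, where $\mu$ ranges over mixed actions. For $\theta$ in the Euclidean unit ball $\Ball$, the minimax values of the game with costs $\theta\cdot\vr_x$ are given by $V^\star_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
Q^\star(\theta,x)=\theta\cdot\vr_x+P_xV^\star(\theta),\qquad V_h^\star(\theta,s)=\val Q^\star(\theta,h,s,\cdot,\cdot).
\end{equation}
The target $\Ws\subseteq[0,H]^d$ is nonempty, closed and convex, with support function $\psi(\theta):=\max_{z\in\Ws}\theta\cdot z$.

\begin{assumption}[$\delta$-approachability]\label{ass}
There is $\delta\ge0$ such that $V_1^\star(\theta,s_1)\le\psi(\theta)+\delta$ for all $\theta\in\Ball$.
\end{assumption}

Blackwell's condition is the case $\delta=0$. The agent is not told $\delta$.

\section{Multi-objective Meta-algorithm}

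The meta-algorithm \textsc{MOMA} of \citet{yu} keeps a direction $\theta^k$, initially any unit vector. For each tuple it also keeps an empirical law $\Ph_x$ built from $n_x$ samples, initially with $n_x=0$. Episode $k$ has three parts.

\begin{itemize}
\item \textbf{Planning} (\textsc{VI-Hoeffding}). Let $\beta(n):=c\sqrt{\min\{d,S\}dH^2\iota/n}$, where $c$ is a large enough absolute constant. Starting from $V_{H+1}^k=0$, compute
\begin{equation}\label{eq:plan}
Q^k(x)=\max\bigl\{\theta^k\cdot\vr_x+\Ph_xV^k-\beta(n_x),\,-\sqrt dH\bigr\},\qquad V_h^k(s)=\val Q^k(h,s,\cdot,\cdot),
\end{equation}
with $Q^k(x)=-\sqrt dH$ if $n_x=0$.\footnote{The pseudocode of \citet{yu} initializes $Q$ at $+\sqrt dH$. We read this as a sign misprint, since the agent minimizes and their optimism lemma requires $Q^k\le Q^\star$.} At $(h,s)$ the agent plays a mixed action attaining the minimum in $\val$.

\item \textbf{Model Update.} Refresh the pairs $(n_x,\Ph_x)$, as in Section~\ref{sec:episode} or Section~\ref{sec:block}.

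\item \textbf{Dual Update.} With $\Pi$ denoting Euclidean projection, use one of the following two rules throughout:
\begin{align*}
\text{projection-based:}\quad&\theta^{k+1}=\frac{\vW^k-\Pi_{\Ws}(\vW^k)}{\dist(\vW^k,\Ws)}\quad(\text{any unit vector if }\vW^k\in\Ws),\\
\text{projection-free:}\quad&\theta^{k+1}=\Pi_{\Ball}\Bigl(\theta^k+\frac{\vV^k-z^k}{\sqrt{dH^2k}}\Bigr),\quad\text{where }z^k\in\Ws,\ \theta^k\cdot z^k=\psi(\theta^k).
\end{align*}
\end{itemize}

\section{Per-episode Model Update}\label{sec:episode}

In the original algorithm, $n_x$ counts all earlier visits to $x$, and $\Ph_x$ is the empirical law of the states that followed them.

\begin{theorem}\label{thm:episode}
Run \textsc{MOMA} with the per-episode model update and either dual update. Under Assumption~\ref{ass}, with probability at least $1-p$,
\[
\dist(\vW^K,\Ws)\le\delta+\cO\Bigl(\sqrt{(\min\{d,S\}\iota+S)\,dH^4SAB/K}\Bigr).
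\]
In particular, \eqref{eq:rate} holds whenever $S\le d\iota$.
\end{theorem}

\paragraph{The missing term.}
The proof of Lemma 10 in the arXiv version of \citet{yu} equates $Q^{\mu^k,\nu^k}-Q^k$ with $P_x(V^{\mu^k,\nu^k}-V^k)+\beta$, where $\mu^k,\nu^k$ are the policies played. Since \eqref{eq:plan} uses $\Ph_x$, this leaves out
\[
(P_x-\Ph_x)V^k .
\]
Their concentration result (Lemma 8 there) covers only the fixed functions $V^\star(\theta)$, whereas $V^k$ depends on the data. Such dependence can matter: if $P_x$ is uniform and $V$ is the indicator of the unsampled states, then $(P_x-\Ph_x)V\ge1-n_x/S$. Theorem~\ref{thm:episode} bounds the term through $\|P_x-\Ph_x\|_1$, which accounts for the summand $S$.

\section{Block Model Update: The Rate for All Parameters}\label{sec:block}

Let $L:=\lceil\min\{d,S\}\iota\rceil$, and let $J$ be the least positive integer with $4^JL\ge K/(SAB)$. Cut the successive samples of each tuple into consecutive \emph{blocks} of lengths
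\[
2^JL,\ \ 2^{J+1}L,\ \ \dots,\ \ 4^JL,\ \ 4^JL,\ \ 4^JL,\ \dots
\]
The block update takes $n_x$ and $\Ph_x$ to be the length and the empirical law of the last completed block of $x$, with $n_x=0$ if there is none. It costs no more computation than the original update.

\begin{theorem}\label{thm:block}
Run \textsc{MOMA} with the block model update and either dual update. Under Assumption~\ref{ass}, with probability at least $1-p$,
\[
\dist(\vW^K,\Ws)\le\delta+\cO\Bigl(\sqrt{\min\{d,S\}\,dH^4SAB\iota/K}\Bigr).
\]
\end{theorem}

\noindent\textbf{Remark.} In both theorems the hidden constant is absolute, and $K$ need not be large.

\paragraph{Why blocks help.}
The samples at step $h$ influence $V^k_{h+1}$ only through $\theta^k$ and the times at which the model is refreshed. There are $\cO(JM)$ refreshes, so a union bound over their times gives the theorem up to a factor $\sqrt J$. To remove this factor, we subtract from $V^k$ a reference function that is described by only $3M$ refreshes. The reference is used in the analysis only.

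\section{Conclusion and Future Work}

Approaching a target in an unknown Markov game reduces, by two short lemmas, to bounding the total Bellman error of an optimistic planner. For $S\le d\iota$ that bound follows from Hoeffding's inequality. In general it follows from counting refresh times, once the model is refreshed in blocks.

The per-episode update makes $KH$ refreshes, which is too many for our count. It remains open whether it satisfies \eqref{eq:rate} when $S>d\iota$. We also do not know whether the factor $\min\{d,S\}$ is necessary.

\begin{thebibliography}{99}
\bibitem[Abernethy et al.(2011)]{abernethy} J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. \emph{COLT}, 2011.
\bibitem[Azar et al.(2017)]{azar} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Blackwell(1956)]{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.
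\bibitem[Brafman and Tennenholtz(2002)]{rmax} R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.
\bibitem[Liu et al.(2026)]{liu} J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem[Miryoosefi and Jin(2021)]{miryoosefi} S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. arXiv:2107.05216, 2021.
\bibitem[Shimkin(2016)]{shimkin} N. Shimkin. An online convex optimization approach to Blackwell's approachability. \emph{JMLR}, 17, 2016.
\bibitem[Weissman et al.(2003)]{weissman} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
\bibitem[Xie et al.(2020)]{xie} Q. Xie, Y. Chen, Z. Wang and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. \emph{COLT}, 2020.
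\bibitem[Yu et al.(2021)]{yu} T. Yu, Y. Tian, J. Zhang and S. Sra. Provably efficient algorithms for multi-objective competitive RL. \emph{ICML}, 2021. Numbering follows arXiv:2102.03192.
\bibitem[Zamir et al.(2026)]{zamir} G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\bibitem[Zhang et al.(2020)]{reference} Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. arXiv:2004.10019, 2020.
\bibitem[Zhang et al.(2021)]{mvp} Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem[Zhang et al.(2023)]{settling} Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.
\bibitem[Zinkevich(2003)]{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
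\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:episode}}\label{app:episode}

The conventions and the three lemmas of this appendix apply to both model updates. We write $\lesssim$ for inequality up to an absolute constant.

\paragraph{Scaling.}
Divide returns, values, bonuses, $\Ws$ and $\delta$ by $\sqrt dH$. Then $\|\vr_x\|\le1/H$, and $\Ws$ and all $\vV^k$ lie in a cube of diameter $1$. The bonus $\beta(n)$ is of order $\sqrt{L/n}$, and the projection-free step size is $1/\sqrt k$. The bound \eqref{eq:rate} becomes
\[
K\dist(\vW^K,\Ws)\le K\delta+\cO(\sqrt{KHML}).
\]
This is trivial if $K<SABL$, so assume $K\ge SABL$. With $T:=2^JML$, the definition of $J$ gives
\begin{equation}\label{eq:T}
\sqrt{KHML}\le T\le2\sqrt{KHML},\qquad KH\le2^JT,\qquad 4^JL\le4K.
\end{equation}

Averaging, clipping and $\val$ are monotone and nonexpansive in the sup norm. Hence \eqref{eq:bellman}, and \eqref{eq:plan} with any fixed laws and nonnegative bonuses, produce step-$h$ values that lie in $[-1,(H-h+1)/H]$ and are $1$-Lipschitz in $\theta$. We fix a $1/K$-net $\Theta$ of $\Ball$ with $|\Theta|\le(3K)^d$.

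\paragraph{Tapes.}
Give each tuple $x$ an independent \emph{tape} of i.i.d.\ draws from $P_x$, and let the $j$th visit to $x$ read the $j$th entry. This does not change the law of the play. ``The past'' always means the observed play.

\medskip
The first lemma is deterministic and contains all of the geometry.

\begin{lemma}[Dual updates]\label{lem:dual}
Let $g_k:=\theta^k\cdot\vV^k-\psi(\theta^k)-\delta$ and $G:=\max_{1\le j\le K+1}\sum_{k=j}^Kg_k$. Under either dual update,
\[
K\dist(\vW^K,\Ws)\le K\delta+G+3\sqrt K.
\]
\end{lemma}

\begin{proof}
\emph{Projection-based.} Let $D_k:=k\dist(\vW^k,\Ws)$ and $D_0:=0$, and note that $D_1\le1$. For $k\ge2$ and $z=\Pi_{\Ws}(\vW^{k-1})$,
\[
D_k\le k\|\vW^k-z\|=\|D_{k-1}\theta^k+\vV^k-z\|\le D_{k-1}+1.
\]
If $D_{k-1}>0$, then $\theta^k\cdot z=\psi(\theta^k)$, and squaring gives $D_k^2\le D_{k-1}^2+2D_{k-1}(g_k+\delta)+1$. Since $D_k^2\ge2D_kD_{k-1}-D_{k-1}^2$, we get
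\[
D_k\le D_{k-1}+g_k+\delta+\frac1{2D_{k-1}}.
\]
Let $j$ be the last index in $\{0,\dots,K-1\}$ with $D_j\le\sqrt K$. Then $D_{j+1}\le\sqrt K+1$. Summing the last display over $k=j+2,\dots,K$ gives $D_K\le\sqrt K+1+G+K\delta+\sqrt K/2$.

\emph{Projection-free.} Let $u_k:=\vV^k-z^k$, so that $\|u_k\|\le1$ and $\theta^k\cdot u_k=g_k+\delta$. For $\theta\in\Ball$, expanding $\|\theta^{k+1}-\theta\|^2\le\|\theta^k+u_k/\sqrt k-\theta\|^2$ gives
\[
\theta\cdot\vV^k-\psi(\theta)\le\theta\cdot u_k\le g_k+\delta+\frac{\sqrt k}2\bigl(\|\theta^k-\theta\|^2-\|\theta^{k+1}-\theta\|^2\bigr)+\frac1{2\sqrt k}.
\]
The squared norms are at most $4$, so summation by parts bounds the sum over $k$ by $G+K\delta+2\sqrt K+\sqrt K$. Finally, $\dist(\vW^K,\Ws)=\max_{\theta\in\Ball}\{\theta\cdot\vW^K-\psi(\theta)\}$.
\end{proof}

The next lemma combines the usual $\ell_1$ bound \citep{weissman} with the covering argument of \citet{yu}.

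\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-p/4$, in every episode $k$ we have $V^k\le V^\star(\theta^k)$, and $\|\Ph_x-P_x\|_1\lesssim\sqrt{(S+\iota)/n_x}$ whenever $n_x\ge1$.
\end{lemma}

\begin{proof}
Each $\Ph_x$ is the empirical law of a run of consecutive entries among the first $K$ of a tape. There are at most $MK^2$ such runs. Hoeffding's inequality, with a union bound over the runs and the $2^S$ sign vectors, gives the $\ell_1$ bound. Using the functions $V^\star(\theta)$, $\theta\in\Theta$, in place of the sign vectors gives $|(\Ph_x-P_x)V^\star(\theta)|\lesssim\sqrt{d\iota/n_x}$. This extends to all $\theta\in\Ball$ by the Lipschitz property.

Since $S+\iota\le2S\iota$, the smaller of the two bounds is at most $\beta(n_x)$ for large $c$. So if $V^k_{h+1}\le V^\star_{h+1}(\theta^k)$, both entries of the maximum in \eqref{eq:plan} are at most $Q^\star(\theta^k,x)$. Backward induction on $h$ finishes the proof.
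\end{proof}

Define the Bellman errors and their total by
\[
e_h^k:=\bigl(\theta^k\cdot\vr_x+P_xV^k-Q^k(x)\bigr)_+\ \text{ at }x=x_h^k,\qquad \cE:=\sum_{k,h}e_h^k.
\]
By \eqref{eq:plan},
\begin{equation}\label{eq:e}
e_h^k\le2\ \text{ if }n_x=0,\qquad e_h^k\le\beta(n_x)+|(P_x-\Ph_x)V^k|\ \text{ otherwise}.
\end{equation}

\begin{lemma}[Telescoping]\label{lem:tele}
On the event of Lemma~\ref{lem:opt}, outside a further event of probability at most $p/4$,
\[
K\dist(\vW^K,\Ws)\le K\delta+\cE+\cO(T).
\]
\end{lemma}

\begin{proof}
With $x=x_h^k$, put
\[
\xi_h^k:=\bigl[Q^k(x)-V_h^k(s_h^k)\bigr]+\bigl[V_{h+1}^k(s_{h+1}^k)-P_xV^k\bigr]\in[-4,4].
\]
Condition on the past up to $s_h^k$. The first bracket has mean at most $0$, because the agent plays a minimax action for $Q^k$. The second has mean $0$. Moreover,
\[
\theta^k\cdot\vr_x+V_{h+1}^k(s_{h+1}^k)-V_h^k(s_h^k)\le e_h^k+\xi_h^k .
\]
Sum over $h$ and use $V_1^k(s_1)\le V_1^\star(\theta^k,s_1)\le\psi(\theta^k)+\delta$ to get $g_k\le\sum_h(e_h^k+\xi_h^k)$. The Azuma--Hoeffding inequality, with a union bound over the $K$ starting episodes, gives $G\le\cE+\cO(\sqrt{KH\iota})$. Now apply Lemma~\ref{lem:dual} and \eqref{eq:T}.
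\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:episode}]
If $x$ is visited $N_x$ times in all, these visits have $n_x=0,1,\dots,N_x-1$. Also $\sum_xN_x=KH$. By \eqref{eq:e}, the $\ell_1$ bound and Cauchy--Schwarz,
\[
\cE\lesssim M+\sum_x\sum_{n=1}^{N_x}\sqrt{(L+S)/n}\lesssim T+\sqrt{(L+S)MKH}.
\]
Insert this in Lemma~\ref{lem:tele} and multiply by $\sqrt dH/K$.
\end{proof}

\section{Proofs for Section~\ref{sec:block}}\label{app:block}

By Lemma~\ref{lem:tele}, it suffices to show that $\cE\lesssim T$.

A block will always mean one of the first $K$ blocks of some tape. Block $i$ has length $\ell_i$ and empirical law $\Ph_i$, and $P_i,\Var_i$ refer to its tuple. Let $\cC$ be the set of blocks completed during play. We use three counting facts.
\begin{itemize}
\item[(a)] $\cC$ has at most $M$ blocks of each of the $J+1$ lengths. For the largest length this holds because $KH\le4^JLM$.
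\item[(b)] Block $i$ is in use during at most $2\ell_i$ visits to its tuple, since these visits fill the next block.
\item[(c)] At most $2^JLM=T$ visits have $n_x=0$.
\end{itemize}
If $d\ge S$, then $S+\iota\le2L$. In that case \eqref{eq:e}, the $\ell_1$ bound and (a)--(c) give $\cE\lesssim T+\sum_{i\in\cC}\sqrt{L\ell_i}\lesssim T$. From now on assume $d<S$, so that $L\ge d\iota$.

\paragraph{Schedules.}
A \emph{schedule} $\sigma$ gives each pair $(k,x)$ a label, which is \emph{unknown}, \emph{exact}, or a block of $x$. Let $V^{\sigma,k}(\theta)$ be the output of \eqref{eq:plan} in direction $\theta$ when each tuple is treated according to its label in episode $k$:
\begin{itemize}
\item an unknown tuple has $Q=-1$;
\item an exact tuple uses $P_x$ and no bonus;
\item a tuple labeled by block $i$ uses $\Ph_i$ and $\beta(\ell_i)$.
\end{itemize}
The size $|\sigma|$ is the number of pairs $(k,x)$ whose label differs from that of $(k-1,x)$, where all labels at $k=0$ are unknown. The schedule of size $0$ has value functions that are constant on each step. The property we need is that, for fixed $\sigma,k,\theta$, the function $V_{h+1}^{\sigma,k}(\theta)$ depends only on the tapes of steps after $h$.

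\begin{lemma}[Decoupling]\label{lem:decouple}
With probability at least $1-p/4$, the following holds for all schedules $\sigma,\tau$, all sets $I$ of blocks and all $\lambda\in(0,1/4]$. If $f^{k,\theta}:=V^{\sigma,k}(\theta)-V^{\tau,k}(\theta)$ and
\[
\rho_i:=\max_{k\in[K],\,\theta\in\Ball}\Bigl(|(P_i-\Ph_i)f^{k,\theta}|-\lambda\Var_if^{k,\theta}\Bigr)_+,
\]
then $\sum_{i\in I}\ell_i\rho_i\lesssim(|\sigma|+|\tau|+|I|)L/\lambda$.
\end{lemma}

\begin{proof}
Fix $\sigma$, $\tau$, a nonempty $I$, and $\lambda$ with $1/\lambda\in\{4,5,\dots,4K\}$. For each $i\in I$ fix also $f_i=\pm f^{k_i,\theta_i}$ with $\theta_i\in\Theta$. Put
\[
Z:=\sum_{i\in I}\ell_i\bigl((P_i-\Ph_i)f_i-\lambda\Var_if_i\bigr).
\]
Let $s$ be an entry of a block $i$ at step $h$, and condition on the tapes of later steps. Then $X=P_if_i-f_{i,h+1}(s)$ is centered and $|\lambda X|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $\exp(\lambda X-\lambda^2\Var_if_i)$ is at most $1$. Now $e^{\lambda Z}$ is the product of these factors over all entries. The blocks are disjoint, so the factors of one step are conditionally independent. Integrating out the steps $1,2,\dots,H$ in turn gives $\mathbb{E}e^{\lambda Z}\le1$.

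Let $m=|\sigma|+|\tau|+|I|$. The choices above are specified by $\lambda$ and a list of $m$ items. An item is either a label change in $\sigma$ or $\tau$, with at most $2KM(K+2)$ options, or a block with its sign, episode and net point, with at most $2MK^2(3K)^d$ options. As $L\ge d\iota$, there are at most $e^{CmL}$ choices for an absolute constant $C$. By Markov's inequality, $\lambda Z\le(C+3)mL$ holds for all $m$ and all choices, except with probability $\sum_{m\ge1}e^{-3mL}\le p/4$.

To deduce the claim, discard the blocks with $\rho_i=0$ and take maximizers for the others. Moving a maximizing $\theta$ to the net changes the bracket by $\cO(1/K)$. Since $\ell_i\le4K$, this costs $\cO(1)$ per block. A general $\lambda\ge1/(4K)$ can be rounded down to $1/\lceil1/\lambda\rceil\ge\lambda/2$, which does not decrease $\rho_i$. For $\lambda<1/(4K)$ the claim is trivial, because $\ell_i\rho_i\le16K$.
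\end{proof}

\paragraph{A first bound.}
For a schedule $\tau$ let
\[
\varepsilon_i(\tau):=\beta(\ell_i)+\max_{k,\theta}|(P_i-\Ph_i)V^{\tau,k}(\theta)|.
\]
Suppose $|\tau|\le\kappa M$ with $\kappa\ge1$. Apply Lemma~\ref{lem:decouple} to $\tau$, the schedule of size $0$, and the set $I$ of blocks in $\cC$ of one length $\ell$. The variances are at most $1$, so by (a),
\[
\sum_{i\in I}\varepsilon_i(\tau)\lesssim M\sqrt{L/\ell}+\lambda M+\frac{\kappa ML}{\lambda\ell}\lesssim M\sqrt{\kappa L/\ell}\qquad\text{for }\lambda=\sqrt{\kappa L/\ell}.
\]
If this $\lambda$ exceeds $1/4$, the same conclusion follows from $\varepsilon_i(\tau)\le\beta(\ell)+2$. Summing the geometric series over the lengths gives
\begin{equation}\label{eq:eps}
\sum_{i\in\cC}\varepsilon_i(\tau)\lesssim M\sqrt{\kappa2^{-J}},\qquad \sum_{i\in\cC}\ell_i\varepsilon_i(\tau)\lesssim\sqrt\kappa\,T.
\end{equation}

From now on, $\sigma$ is the schedule that the algorithm actually follows. Thus $V^k=V^{\sigma,k}(\theta^k)$ and $|\sigma|\le|\cC|\le2JM$. This schedule is random, which is allowed because Lemma~\ref{lem:decouple} holds for all schedules at once. By \eqref{eq:e}, (b), (c) and \eqref{eq:eps},
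\begin{equation}\label{eq:crude}
\cE\le2T+2\sum_{i\in\cC}\ell_i\varepsilon_i(\sigma)\lesssim\sqrt J\,T.
\end{equation}
The last lemma lets us remove the factor $\sqrt J$.

\begin{lemma}[Reference schedule]\label{lem:reference}
On the event of Lemma~\ref{lem:decouple}, outside a further event of probability at most $p/4$, there is a schedule $\tau$ with $|\tau|\le3M$ such that $U^k:=V^{\tau,k}(\theta^k)$ satisfies
\[
\sum_{k,h}\Var_{x_h^k}(V^k-U^k)\lesssim2^JT/J.
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $H<J$.} Keep the $M$ blocks of $\cC$ with the largest $\varepsilon_i(\sigma)$, or all of them if there are fewer. By \eqref{eq:eps}, every other block of $\cC$ satisfies
\[
\varepsilon_i(\sigma)\le\gamma:=\frac1M\sum_{j\in\cC}\varepsilon_j(\sigma)\lesssim\sqrt{J2^{-J}}.
\]
Obtain $\tau$ from $\sigma$ by replacing these other blocks with the label \emph{exact}. A label of $\tau$ changes only when a tuple stops being unknown, or when a kept block enters or leaves use. Hence $|\tau|\le3M$.

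At a relabeled tuple of step $h$, we have $|\Ph_iV^k-\beta(\ell_i)-P_iU^k|\le\gamma+\|V_{h+1}^k-U_{h+1}^k\|_\infty$. At all other tuples the two recursions use the same rule. Backward induction gives $\|V_h^k-U_h^k\|_\infty\le H\gamma\le J\gamma$. By \eqref{eq:T}, the sum of the variances is at most $KHJ^2\gamma^2\lesssim J^3T\lesssim2^JT/J$.

\emph{Case 2: $H\ge J$.} Take $\tau$ of size $0$, so that $\Var_x(V^k-U^k)=\Var_xV^k$. At $x=x_h^k$ put
\[
y_h:=1-V_h^k(s_h^k),\qquad q:=1-Q^k(x),\qquad u:=1-P_xV^k,\qquad v:=P_x\bigl[(1-V^k)^2\bigr].
\]
The first three lie in $[0,2]$, and $q-u\le e_h^k+1/H$. So $q^2-u^2\le4(e_h^k+1/H)$, and
\[
\Var_xV^k=v-u^2\le y_{h+1}^2-y_h^2+\zeta_h^k+4(e_h^k+1/H),\qquad \zeta_h^k:=(y_h^2-q^2)+(v-y_{h+1}^2).
\]
Given the past up to $s_h^k$, the mean of $q$ is at least $y_h\ge0$, as in Lemma~\ref{lem:tele}. By Jensen's inequality, $\zeta_h^k\in[-8,8]$ therefore has conditional mean at most $0$. Sum over $h$ and $k$, using $y_{H+1}=1$ and Azuma--Hoeffding. Except with probability $p/4$,
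\[
\sum_{k,h}\Var_{x_h^k}V^k\le5K+4\cE+\cO(\sqrt{KH\iota})\lesssim KH/J+\sqrt J\,T\lesssim2^JT/J,
\]
where we used $H\ge J$, \eqref{eq:crude} and \eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
With probability at least $1-p$, the conclusions of Lemmas~\ref{lem:opt}--\ref{lem:reference} all hold. Take $\tau$ and $U^k$ from Lemma~\ref{lem:reference}. Apply Lemma~\ref{lem:decouple} to $\sigma$, $\tau$, $I=\cC$ and $\lambda=J2^{-J-1}\le1/4$. At a visit during which block $i$ is in use, writing $V^k=U^k+(V^k-U^k)$ in \eqref{eq:e} gives
\[
e_h^k\le\varepsilon_i(\tau)+\lambda\Var_{x_h^k}(V^k-U^k)+\rho_i.
\]
Sum over all visits using (b) and (c). By \eqref{eq:eps} with $\kappa=3$, Lemma~\ref{lem:reference} and Lemma~\ref{lem:decouple},
\[
\cE\lesssim T+\lambda\,\frac{2^JT}J+\frac{JML}\lambda\lesssim T.
\]
Lemma~\ref{lem:tele} and \eqref{eq:T} now give $K\dist(\vW^K,\Ws)\le K\delta+\cO(\sqrt{KHML})$. Multiplying by $\sqrt dH/K$ yields \eqref{eq:rate}.
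\end{proof}

\end{document}
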